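\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\eop}{\hfill$\Box$\medskip}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Energy-Efficient Data Transmission with Inserted and Deleted Non-FIFO Packets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the minimum-energy transmission of $N$ packets over a time-invariant point-to-point channel when the packet sequence changes. Zhou and Liu accommodate one non-FIFO packet in a First-In-First-Out (FIFO) sequence by rescheduling the whole sequence. We allow arbitrary arrival instants, deadlines and changes, and we avoid the rescheduling. We assume that the sizes, the instants and the number of packets are integers of at most $L$ bits, and that arithmetic on energies and bit counts has unit cost. After $O(NL^5)$ preprocessing, a batch of $k$ insertions, deletions and probes is answered exactly in $O(kL^5)$ time. A probe returns the minimum energy, an optimal rate, or a point of the optimal departure curve of the changed sequence. For an unlimited stream of changes with at most $N$ packets present, this gives $O(\sqrt N L^5)$ worst-case time per operation. Under the online matrix-vector multiplication conjecture the exponent $1/2$ is optimal, even for sequences that become FIFO when one packet is removed. If the transmitter has only $m$ positive rates, we maintain feasibility and the exact minimum energy in $O(mL^4)$ worst-case time per change.
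\end{abstract}

\section{Introduction}
Transmission power is a convex function of the rate, so a transmitter saves energy by sending as slowly and as evenly as its deadlines permit. The best rate at one instant can depend on packets far away in time. When a packet is announced, cancelled or resized, the optimal rates of all the other packets may therefore change.

For FIFO packets, whose deadlines are ordered like their arrival instants, the optimum is given by lazy scheduling \cite{UPE} and by the taut string of Zafer and Modiano \cite{ZM}. Zhou and Liu \cite{ZL1} added one packet that is due before its predecessor. They split the predecessor in two and showed that at most four runs of string tautening find the optimal split factor. In \cite{ZL2} they treated arbitrary deadlines in $O(N^3)$ time. This general problem is the speed scaling problem of Yao, Demers and Shenker \cite{YDS}. Its running time was reduced to $O(N^2\log N)$ in \cite{LYY06} and to $O(N^2)$ in \cite{LYY14}. The latter paper also solves the case of $m$ available rates in $O(N\log\max\{m,N\})$ time by bisection on the rate. For integer data of few bits, such a bisection already solves a single instance in nearly linear time.

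All these methods read the entire sequence again after a change. The closest work on updates that we know is by Brodal, Georgiadis, Hansen and Katriel \cite{BGHK}. They maintain the matched vertices of a maximum matching in a convex bipartite graph in polylogarithmic amortized time, which corresponds to unit packets sent at a single rate. We know of no earlier sublinear update bound for the minimum energy or the optimal rates of arbitrary packets.

In this paper we give such bounds. The data are integers of at most $L$ bits, and the cost model is stated in Section~\ref{sec:problem}. All the algorithms are deterministic.
\begin{enumerate}
\item Any sequence can be preprocessed in $O(NL^5)$ time so that a batch of $k$ insertions, deletions and probes of the new optimum takes $O(kL^5)$ time (Theorem~\ref{thm:main}). In particular, once the FIFO packets have been preprocessed, the optimal split factor of \cite{ZL1} takes $O(L^5)$ time.
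\item An unlimited stream of changes and probes takes $O(\sqrt NL^5)$ time per operation when at most $N$ packets are present (Theorem~\ref{thm:dyn}).
\item With $m$ available positive rates, feasibility and the minimum energy are maintained in $O(mL^4)$ time per change (Theorem~\ref{thm:disc}).
\item The exponent $1/2$ in the second result cannot be lowered unless the online matrix-vector multiplication (OMv) conjecture of \cite{HKNS} fails (Theorem~\ref{thm:lower}).
\end{enumerate}
For polynomially bounded data, $L=O(\log N)$.

The method is to cut the time axis at the endpoints of the changed packets. We show that the new optimum can be assembled from subproblems that each involve only two of the pieces, and that the changes do not affect the solutions of these subproblems. There are quadratically many possible subproblems, but an index of nearly linear size answers all of them at every rate.

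Several tools are borrowed. Describing an optimum by the maximizers of a supermodular function goes back to Fujishige \cite{Fuj}, and the monotonicity of these maximizers to Topkis \cite{Top}. The bisection on the rate follows \cite{LYY06,LYY14}. Storing one switching point per tree node follows the hull trees of Overmars and van Leeuwen \cite{OvL}. We also use Monge matrix searching \cite{SMAWK,GG} and global rebuilding \cite{Ove}.

\section{System Model}
\subsection{Data Flow Model}
A sequence $\mathcal P$ consists of packets $P_i$ with attributes $(B_i,t_{a,i},t_{d,i})$, namely the size, the arrival instant and the deadline. They are integers with $B_i\ge1$ and $0\le t_{a,i}<t_{d,i}<T$, where the horizon $T$ is rounded up to a power of two. The \emph{window} of $P_i$ is $W_i=[t_{a,i},t_{d,i}]$, and $t_{a,i},t_{d,i}$ are its \emph{endpoints}. No order of the deadlines is assumed. A known number $U\ge2$ bounds $T$, the sizes and the number of packets in every sequence considered. We put $L=\lceil\log_2U\rceil$ and $\bar s=U^2+1$.

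\subsection{Transmission Model}
Sending at rate $r$ requires power $f(r)$, where $f$ is convex and increasing. After subtracting a constant, $f(0)=0$. For the additive white Gaussian noise channel with unit noise variance, $f(r)=2^{2r}-1$. A packet may be interrupted and resumed. A schedule is \emph{feasible} if it sends each packet completely within its window.

\subsection{Problem Formulation}\label{sec:problem}
The problem is to minimize $\int_0^Tf(r(t))\,dt$ over feasible schedules. Let $r^*$ be the optimal rate function recalled in Section~\ref{sec:known}. A \emph{change} inserts or deletes one packet. One change can alter the rates of all packets, so we access $r^*$ through probes. A \emph{probe} is an interval $J=[t,t')$ with integers $0\le t<t'\le T$, and its answer is
\begin{equation}
\min_J r^*,\qquad \int_J r^*(t)\,dt,\qquad \int_J f(r^*(t))\,dt .
\end{equation}
Probes give the minimum energy, the rate at any time, the rate of any packet (the minimum over its window), and the optimal departure curve $D^*(t)=\int_0^t r^*$.

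Arithmetic on $O(L)$-bit words has unit cost. All rates, and all numbers that our algorithms compare, are fractions of $O(L)$-bit integers. The two integrals in a probe are integer combinations of rates and of values of $f$. We charge unit cost for evaluating $f$ and for arithmetic on such values. The effect of rounding them is stated after the proof of Theorem~\ref{thm:main}.

\section{The Proposed Offline Strategy}
We begin with four definitions.

\begin{Def}
The axis $\Omega=[0,T)$ consists of $2T$ \emph{slots}: the \emph{point slots} $\{t\}$ and the \emph{unit slots} $(t,t+1)$ for integer $t$. All sets below are unions of slots, and $|X|$ is the length of $X$, i.e., its number of unit slots. The boundaries of the slots are numbered $0,\dots,2T$. We write $\langle x,y\rangle$ for the interval of slots between boundaries $x\le y$, and $\emptyset_x=\langle x,x\rangle$. The \emph{dyadic} intervals are the nodes of the complete binary tree over the slots.
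\end{Def}

\begin{Def}
For a set $X$ and a rate $s\in[0,\bar s]$, let
\begin{equation}
w(X)=\sum_{i:\,W_i\subseteq X}B_i,\qquad g_s(X)=w(X)-s|X| .
\end{equation}
For $A\subseteq A'$, let $X_s[A,A']$ be the largest maximizer of $g_s$ subject to $A\subseteq X\subseteq A'$. It exists by Lemma~\ref{lem:lattice}. For an interval $I$, put $X_s(I)=X_s[\emptyset,I]$ and $\Phi_s(I)=g_s(X_s(I))$.
\end{Def}

\begin{Def}
A \emph{pair} $(R,C)$ consists of two possibly empty intervals $R=\langle x_1,x_2\rangle$ and $C=\langle y_1,y_2\rangle$ with $x_2\le y_1$, called its \emph{sides}. Its \emph{gap} is $G=\langle x_2,y_1\rangle$. Put
\[
X_s(R,C)=X_s[G,\,R\cup G\cup C],\qquad V_s(R,C)=g_s(X_s(R,C)).
\]
The pair is \emph{linked} if some packet arrives in $R$ and has its deadline in $C$. The \emph{class} of a pair $(R,\emptyset_y)$ is the number of packets that arrive in $R$ and have their deadline to the left of $y$.
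\end{Def}

\begin{Def}
Let the left side $R$ of a pair be dyadic. If $R$ has at least two slots, let $R^+$ be its left half and $R^-$ its right half. If $R$ is one slot, let $R^+=\emptyset_{x_1}$ and $R^-=\emptyset_{x_2}$. The pair \emph{extends left} at $s$ if $R\setminus R^+\subseteq X_s(R,C)$. Its \emph{threshold} $\theta$ is the largest $s\in[0,\bar s]$ at which it extends left.
\end{Def}

Every definition and statement about left sides has a mirror image for right sides, which we use without further comment.

\subsection{The Optimal Strategy Without Changes}\label{sec:known}
Call a feasible schedule \emph{balanced} if its rate is constant on each unit slot, and each packet is sent only in unit slots where the rate is smallest over its window. We use the following result of Yao, Demers and Shenker \cite{YDS}; see also \cite{ZL2}. Repeatedly choose an interval that maximizes $w(I)/|I|$, send its packets at that rate, and remove the interval from the time axis. The successive rates do not increase, so the resulting schedule is balanced. It is optimal for every convex increasing $f$. Its rate function $r^*$ takes values in $[0,U^2]$ that are fractions with denominator at most $T$. Serving the earliest deadline first at rate $r^*(t)$ is feasible, so $r^*$ specifies an optimal strategy.

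For an interval $I$, let $r_I$ be this rate function for the packets whose windows lie in $I$. Thus $r^*=r_\Omega$. By convention $r_I=\bar s$ on point slots, which affects no probe.

\subsection{The Index}
Fix a function $F$ on $[0,\bar s]$ with $F(0)=0$. The construction is used once with $F=f$ and once with $F(r)=r$. If $\varphi$ is constant on each interval $(\sigma_{j-1},\sigma_j]$ of a partition, then $\int\varphi\,dF$ means $\sum_j\varphi(\sigma_j)(F(\sigma_j)-F(\sigma_{j-1}))$. Define the number $\Lambda_s(I)$ and the vector $\Lambda_s(R,C)$ by
\[
\Lambda_s(I)=\int_0^s|X_\sigma(I)|\,dF(\sigma),\qquad
\Lambda_s(R,C)=\int_0^s\bigl(|X_\sigma(R,C)\cap R|,\ |X_\sigma(R,C)\cap C|\bigr)\,dF(\sigma).
\]
Pairs are evaluated by three rules, which are proved in Section~\ref{sec:opt}. For $s\le\theta$,
\begin{equation}\label{eq:out}
\begin{aligned}
V_s(R,C)&=V_s(R^+,C),\\
\Lambda_s(R,C)&=\Lambda_s(R^+,C)+\bigl(|R\setminus R^+|F(s),\,0\bigr).
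\end{aligned}
\end{equation}
For $s>\theta$,
\begin{equation}\label{eq:in}
\begin{aligned}
V_s(R,C)&=V_s(R^-,C)+\Phi_s(R)-\Phi_s(R^-),\\
\Lambda_s(R,C)&=\Lambda_s(R^-,C)+\bigl(\Lambda_s(R)-\Lambda_s(R^-),\,0\bigr)+\kappa,
\end{aligned}
\end{equation}
where $\kappa$ is the vector that makes the two expressions for $\Lambda_s(R,C)$ agree at $s=\theta$. We call $(\theta,\kappa)$ the \emph{record} of the pair. For an unlinked pair,
\begin{equation}\label{eq:unlinked}
\begin{aligned}
V_s(R,C)&=V_s(R,\emptyset_{y_1})+V_s(\emptyset_{x_2},C)-g_s(G),\\
\Lambda_s(R,C)&=\Lambda_s(R,\emptyset_{y_1})+\Lambda_s(\emptyset_{x_2},C).
\end{aligned}
\end{equation}

The \emph{index} of $\mathcal P$ stores the following.
\begin{enumerate}
\item A two-level binary trie on the points $(t_{a,i},t_{d,i})$ with weights $B_i$. This standard range-sum structure returns $w(I)$ for an interval $I$, and accepts a change, in $O(L^2)$ time.
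\item For each dyadic $R$ that contains an endpoint, a table that returns $\Phi_s(R)$ and $\Lambda_s(R)$ for any $s$.
\item For each such $R$, one record for each class of pairs $(R,\emptyset_y)$, and the mirrored records for the pairs $(\emptyset_x,R)$.
\item The record of each linked pair of dyadic intervals.
\end{enumerate}

\subsection{The Proposed Strategy with Arbitrary Changes}\label{sec:alg}
Let an interval $I$ be partitioned into consecutive nonempty intervals $R_1,\dots,R_q$, called \emph{blocks}. Let $R_0$ and $R_{q+1}$ be the empty intervals at the two ends of $I$. Put $\mu_j=\min_{R_j}r_I$ for $1\le j\le q$. Block $j$ is \emph{proper} if $|R_j|>0$, and it is \emph{open} at $s$ if $\mu_j<s$. A block that is not proper has $\mu_j=\bar s$ and is never open.

Let $\pi_s$ be the path that goes from $0$ through the open blocks, in order, to $q+1$. We will show that $\pi_s$ is a longest path for the edge lengths
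\begin{equation}
c_s(i,j)=V_s(R_i,R_j)-\Phi_s(R_j),\qquad 0\le i<j\le q+1 .
\end{equation}
As $s$ grows, each block that opens replaces one edge of $\pi_s$ by two. Hence at most $2q+1$ edges occur. Among the positive rates, each edge $e=(i,j)$ is present on one range $(\sigma_e,\tau_e]$. Put $\Delta_e=\Lambda_{\tau_e}(R_i,R_j)-\Lambda_{\sigma_e}(R_i,R_j)$, and denote its two components by $\Delta_e(i)$ and $\Delta_e(j)$. We will show that, for a proper block $j$,
\begin{equation}\label{eq:block}
\int_{R_j}F(r_I(t))\,dt=|R_j|F(\mu_j)-\Lambda_{\bar s}(R_j)+\Lambda_{\mu_j}(R_j)+\sum_{e\ni j}\Delta_e(j).
\end{equation}
Algorithm~\ref{alg:main} applies this to the changed sequence with $I=\Omega$.

\begin{algorithm}
\caption{Answering a batch of changes and probes}\label{alg:main}
\begin{algorithmic}[1]
\STATE Cut $\Omega$ on both sides of each point slot that is an endpoint of a changed packet, and at both ends of each probe. Partition each piece into $O(L)$ dyadic intervals. These are the blocks.
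\STATE Build a range-sum structure for the changed packets, giving deleted packets negative sizes. To evaluate a pair of proper or empty blocks, evaluate it in the index, and add to $V_s$ the signed size of the changed packets whose windows lie in its gap.
\STATE Compute all $\mu_j$ by bisection on $s$, using longest paths for $c_s$ (Lemma~\ref{lem:mu}).
\STATE Sort the $\mu_j$, list the edges $e$ with their ranges, and evaluate (\ref{eq:block}) for each proper block.
\STATE For each probe, return the minimum of $\mu_j$ and the sums of (\ref{eq:block}) over its proper blocks.
\end{algorithmic}
\end{algorithm}

\section{The Optimality of the Proposed Strategy}\label{sec:opt}
\begin{Thm}\label{thm:main}
In the integer model of Section II, the index of any sequence of $N\ge1$ packets can be built in $O(NL^5)$ time. Given a batch of $k$ changes and probes in total, Algorithm~\ref{alg:main} returns in $O(kL^5)$ time the exact answers to the probes for the sequence obtained by making all the changes. The index is not modified.
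\end{Thm}

The proof uses seven lemmas. The first two are standard facts in our notation.

\begin{Lem}\label{lem:lattice}
The function $g_s$ is supermodular: $g_s(X)+g_s(Y)\le g_s(X\cup Y)+g_s(X\cap Y)$. Moreover:

(a) $X_s[A,A']$ exists. It is nondecreasing in $A$ and in $A'$, and it is a nonincreasing, left-continuous step function of $s$.

(b) Let $z$ be a slot outside $X_s[A,A']$, and let $H$ be the set of all slots on one side of $z$. Then $X_s[A,A']\cap H=X_s[A\cap H,A'\cap H]$. The value of $g_s$ on a set avoiding $z$ is the sum of its values on the two sides of $z$.
\end{Lem}

\begin{Lem}\label{lem:level}
For every interval $I$, the set $X_s(I)$ consists of the slots of $I$ with $r_I\ge s$. Furthermore,
\[
\Phi_s(I)=\int_I\max\{r_I-s,0\}\,dt,\qquad \Lambda_s(I)=\int_IF(\min\{r_I,s\})\,dt .
\]
Every balanced schedule has the rate function $r^*$.
\end{Lem}
\pf Both lemmas are proved in Appendix~\ref{app:basic}.\eop

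The next two lemmas justify the index. The first shows that the whole effect of halving a side is described by one threshold.

\begin{Lem}\label{lem:split}
Let $(R,C)$ be a pair with $R$ dyadic. Then
\begin{equation}\label{eq:max}
V_s(R,C)=\max\bigl\{V_s(R^+,C),\ V_s(R^-,C)+\Phi_s(R)-\Phi_s(R^-)\bigr\},
\end{equation}
and the pair extends left if and only if the first term attains the maximum. The threshold $\theta$ exists and is a fraction with denominator at most $T$. The pair extends left exactly for $s\le\theta$, and (\ref{eq:out}) and (\ref{eq:in}) hold.
\end{Lem}

\begin{Lem}\label{lem:local}
(a) Inserting or deleting a packet with no endpoint in $R\cup C$ leaves $X_s(R,C)$, $X_s(R)$, $X_s(C)$, $\Phi_s(R)$ and $\Phi_s(C)$ unchanged. It changes $V_s(R,C)$ by its signed size if its window lies in the gap, and by zero otherwise.

(b) For a fixed dyadic $R$, the record of $(R,\emptyset_y)$ depends only on its class.

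(c) Unlinked pairs satisfy (\ref{eq:unlinked}).
\end{Lem}
\pf Both lemmas are proved in Appendix~\ref{app:pairs}.\eop

We next show how the pairs determine the optimum on the whole of $I$.

\begin{Lem}\label{lem:path}
For any partition of an interval $I$ into blocks:

(a) $c_s(i,j)+c_s(i',j')\le c_s(i,j')+c_s(i',j)$ whenever $i<i'<j<j'$.

(b) $\pi_s$ is a longest path from $0$ to $q+1$, and every longest path contains all its vertices.

(c) Equation (\ref{eq:block}) holds.
\end{Lem}

\begin{Lem}\label{lem:mu}
All $\mu_j$ can be computed with $O(qL^2)$ evaluations of $c_s(i,j)$ and $O(qL^2)$ further time. Only proper blocks and the two empty end blocks occur in these evaluations.
\end{Lem}
\pf Both lemmas are proved in Appendix~\ref{app:path}.\eop

\begin{Lem}\label{lem:index}
The index can be built in $O(NL^5)$ time. It returns $\Phi_s(R)$, $\Lambda_s(R)$, $V_s(R,C)$ and $\Lambda_s(R,C)$ in $O(L^2)$ time whenever each of $R,C$ is dyadic or empty.
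\end{Lem}
\pf See Appendix~\ref{app:index}.\eop

\noindent\textbf{Proof of Theorem~\ref{thm:main}: }
Step 1 creates $q=O(kL)$ blocks. Each endpoint of a changed packet forms a block of length zero, so no proper block contains such an endpoint. By Lemma~\ref{lem:local}(a), the values of $\Phi$ and $\Lambda$ that the index gives for proper or empty blocks, and for their pairs, remain valid for the changed sequence. The same lemma shows that Step 2 gives the correct $V_s$. Each evaluation takes $O(L^2)$ time by Lemma~\ref{lem:index}.

By Lemma~\ref{lem:mu}, Step 3 needs no other evaluations and takes $O(qL^4)$ time. Step 4 makes $O(q)$ evaluations, again only for proper or empty blocks, and it is correct by Lemma~\ref{lem:path}(c). Each probe is a union of consecutive blocks. Step 5 therefore takes $O(L)$ time per probe with a binary tree of sums and minima over the blocks. The total is $O(kL^5)$.\eop

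The proof uses no property of $F$ other than $F(0)=0$. If $F$ is replaced by a fixed-point rounding $\tilde F$ with $\tilde F(0)=0$ and $|\tilde F-F|\le\delta$, the algorithm returns exactly $\int_J\tilde F(r^*)\,dt$. The error is then at most $T\delta$.

We now return to the problem of \cite{ZL1}. There $t_{a,1}<\dots<t_{a,N}$, and the deadlines are in the same order except that $t_{d,j-2}<t_{d,j}<t_{d,j-1}<t_{d,j+1}$. The \emph{split factor} is the amount of $P_{j-1}$ that is sent before $P_j$.

\begin{Cor}\label{cor:split}
Given the index of the FIFO packets, the minimum energy and an optimal split factor for any such packet $P_j$ with integer attributes are found in $O(L^5)$ time.
\end{Cor}
\pf Insert $P_j$, and probe $[0,T)$ and $[0,t_{a,j})$. Consider the optimal schedule that serves the earliest deadline first at rate $r^*$. It uses all its capacity, because $\int r^*$ equals the total size. Before $t_{a,j}$ it serves $P_1,\dots,P_{j-1}$ in order. From $t_{a,j}$ until $P_j$ is complete it does not serve $P_{j-1}$. Its split factor is thus $\max\{D^*(t_{a,j})-\sum_{i\le j-2}B_i,\,0\}$. The sum equals $w([0,t_{d,j}])$ in the indexed sequence.\eop

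\section{Online Scheduler}
We now let changes and probes come one at a time, starting from the empty sequence. The scheduler must describe the offline optimum of the sequence as it currently stands. We bound its computation time and make no claim about competitive ratios.

\subsection{Continuous Rates}
\begin{Thm}\label{thm:dyn}
In the model of Section II, suppose that at most $N$ packets are present at any time, where $N$ is known. Then each change and each probe can be handled exactly in $O(\sqrt NL^5)$ worst-case time.
\end{Thm}
\pf Group the changes into phases of $b=\lceil\sqrt N\rceil$ changes and keep a log of them. During each phase, build the index of the sequence as it stood at the start of that phase. This sequence is obtained from the previous copy and the log. Spread the $O(NL^5)$ work evenly over the $b$ changes. The latest completed index then differs from the current sequence by at most $2b$ changes, and a probe is answered by Theorem~\ref{thm:main} with $k\le2b+1$.\eop

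\subsection{A Finite Set of Rates}
If only one value of $s$ matters, the pairs can be repaired directly after each change.

\begin{Lem}\label{lem:fixed}
For a fixed $O(L)$-bit fraction $s\in[0,\bar s]$, the value $\Phi_s(\Omega)$ can be maintained in $O(L^4)$ worst-case time per change.
\end{Lem}
\pf See Appendix~\ref{app:fixed}.\eop

\begin{Thm}\label{thm:disc}
In the model of Section II, suppose that the transmitter can switch freely among the rates $0=s_0<s_1<\dots<s_m$, which are $O(L)$-bit fractions, and can use no others. Then feasibility and the exact minimum energy can be maintained in $O(mL^4)$ worst-case time per change.
\end{Thm}
\pf Put $\Phi_s(\Omega)=0$ for $s>\bar s$, in agreement with the formula in Lemma~\ref{lem:level}. If a feasible schedule exists, then $w(X)\le s_m|X|$ for all $X$, so $\Phi_{s_m}(\Omega)=0$. Conversely, $\Phi_{s_m}(\Omega)=0$ gives $r^*\le s_m$ on all unit slots. Sharing each unit slot between the two available rates next to $r^*$ then gives a feasible schedule.

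Its energy is $\int\hat f(r^*)\,dt$, where $\hat f$ is the piecewise linear interpolant of $f$ at the $s_j$, continued linearly beyond $s_m$. Any feasible schedule with the available rates has energy $\int\hat f(r)\,dt\ge\int\hat f(r^*)\,dt$, because $\hat f$ is convex and increasing. Let $\gamma_j$ be the slope of $\hat f$ on $[s_j,s_{j+1}]$, and let $\gamma_{-1}=0$. By Lemma~\ref{lem:level}, the minimum energy is
\[
\sum_{j=0}^{m-1}(\gamma_j-\gamma_{j-1})\,\Phi_{s_j}(\Omega).
\]
It remains to apply Lemma~\ref{lem:fixed} to each $s_j\le\bar s$.\eop

\subsection{A Lower Bound for Continuous Rates}
In the OMv problem, a Boolean $n\times n$ matrix $M$ is followed by $n$ Boolean vectors $v$, and each Boolean product $Mv$ must be output before the next vector is shown. The OMv conjecture \cite[Conjecture 1.1]{HKNS} states that for no $\epsilon>0$ can this be done in $O(n^{3-\epsilon})$ time with error probability at most $1/3$.

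\begin{Thm}\label{thm:lower}
Consider sequences of at most $N$ packets, with integer attributes $O(N^{3/2})$, that become FIFO when one packet is removed. Let $0<\epsilon\le1/2$. Suppose that changes within this family, together with either one of the following queries, can be handled in $O(N^{1/2-\epsilon})$ amortized time:

(i) the optimal rate of a given packet;

(ii) the minimum energy for $f(r)=r^2$, within additive error $1/(5T)$.

\noindent Then OMv can be solved in $O(n^{3-2\epsilon}\log n)$ time.
\end{Thm}
\pf See Appendix~\ref{app:lower}.\eop

Theorem~\ref{thm:dyn} answers both queries using only $O(\log N)$-bit words, by the remark on rounding in Section~\ref{sec:opt}. Its exponent is therefore optimal under the conjecture. The exceptional packet in Theorem~\ref{thm:lower} has a long window, unlike the urgent packet of \cite{ZL1}.

\section{A Numerical Example}
Take the FIFO packets $(2,0,2)$, $(6,1,6)$, $(2,5,7)$, and insert the non-FIFO packet $(6,3,5)$. The balanced schedule has rate $3$ on $(3,5)$ and rate $2$ on the rest of $[0,7]$. Its energy for $f(r)=r^2$ is $38$. Since $D^*(3)=6$, the formula in Corollary~\ref{cor:split} gives the split factor $6-2=4$.

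To illustrate Lemma~\ref{lem:path}, cut $I=[0,7]$ into the blocks $[0,3)$, $\{3\}$, $(3,5)$, $\{5\}$, $(5,7]$, and take $s=5/2$. Only blocks $1$ and $5$ are open. Before the insertion, their pair has the maximizer $[3,5]$ with value $-5$. The insertion keeps this maximizer and adds $6$ to the value. The other two edges of $\pi_s$ have length zero. Hence $\pi_s$ has length $1$, which equals $\Phi_s(I)=2(3-5/2)$.

\section{Conclusion}
For packets with integer attributes and arbitrary deadlines, we showed that after preprocessing, the cost of probing a changed optimum is proportional to the number of changes and probes, up to a power of the word length. An unlimited stream of changes costs about $\sqrt N$ per operation for continuous rates, and this exponent is optimal under the OMv conjecture. For a fixed finite set of rates the cost is polynomial in the word length alone. We have not optimized the powers of $L$. Bounds for real-valued attributes and for time-varying channels are left for future work.

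\appendices
\section{Proof of Lemmas \ref{lem:lattice} and \ref{lem:level}}\label{app:basic}
\emph{Lemma~\ref{lem:lattice}.} The indicator of $W_i\subseteq X$ is supermodular in $X$, and $|X|$ is additive. Hence $g_s$ is supermodular.

Let $X$ be a maximizer for $(A,A',s)$ and $Y$ a maximizer for $(\hat A,\hat A',\hat s)$, where $A\subseteq\hat A$, $A'\subseteq\hat A'$ and $s\ge\hat s$. Then $X\cap Y$ is admissible in the first problem and $X\cup Y$ in the second, and
\[
g_{\hat s}(X\cup Y)-g_{\hat s}(Y)\ \ge\ g_{\hat s}(X)-g_{\hat s}(X\cap Y)\ \ge\ g_s(X)-g_s(X\cap Y)\ \ge\ 0 .
\]
So $X\cup Y$ is a maximizer of the second problem. This proves the existence of a largest maximizer and its monotonicity. There are finitely many sets, so it is a step function of $s$. Its value just below $s$ contains its value at $s$, and is a maximizer at $s$ by continuity. The two values are therefore equal, which proves (a).

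A window is an interval, so a window that avoids $z$ lies on one side of $z$. Hence $g_s$ is additive over the two sides on sets that avoid $z$. Maximizing over such sets separates into two independent problems, which proves (b).\eop

\emph{Lemma~\ref{lem:level}.} Let $r$ be the rate of any balanced schedule of the packets inside $I$, with $r=\bar s$ on point slots. For $X\subseteq I$, feasibility gives
\[
g_s(X)\le\int_X(r-s)\,dt\le\int_I\max\{r-s,0\}\,dt .
\]
The second inequality is strict if $X$ contains a slot with $r<s$. For $X=\{r\ge s\}\cap I$ both are equalities, because every packet sent in $X$ has its whole window in $X$. So this set is $X_s(I)$. The level sets determine $r$, hence $r=r_I$. The formula for $\Phi_s$ follows. The formula for $\Lambda_s$ follows by integrating the indicator of $r_I\ge\sigma$ for each unit slot.\eop

\section{Proof of Lemmas \ref{lem:split} and \ref{lem:local}}\label{app:pairs}
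\emph{Lemma~\ref{lem:split}.} The sets admissible for $(R^+,C)$ are exactly the sets admissible for $(R,C)$ that contain $R\setminus R^+$. Hence $V_s(R^+,C)\le V_s(R,C)$, with equality if and only if the pair extends left. In that case
\begin{equation}\label{eq:setout}
X_s(R,C)=X_s(R^+,C).
\end{equation}
The union of $X_s(R^-,C)$ and $X_s(R)$ is admissible for $(R,C)$, and their intersection lies in $R^-$. By supermodularity, the second term of (\ref{eq:max}) is also at most $V_s(R,C)$.

Suppose that the pair does not extend left. Choose a slot $z$ of $R\setminus R^+$ outside $X_s(R,C)$. By Lemma~\ref{lem:lattice}(a), the sets $X_s(R^-,C)$, $X_s(R)$ and $X_s(R^-)$ lie in $X_s(R,C)$, so they avoid $z$ too. To the left of $z$, the constraints defining $X_s(R,C)$ and $X_s(R)$ coincide, and so do those defining $X_s(R^-,C)$ and $X_s(R^-)$. To the right of $z$, the constraints defining $X_s(R,C)$ and $X_s(R^-,C)$ coincide, and so do those defining $X_s(R)$ and $X_s(R^-)$. Lemma~\ref{lem:lattice}(b) gives the identity of indicator functions
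\begin{equation}\label{eq:setin}
\one_{X_s(R,C)}+\one_{X_s(R^-)}=\one_{X_s(R^-,C)}+\one_{X_s(R)},
\end{equation}
and the same identity for the values of $g_s$. So the second term equals $V_s(R,C)$ in this case. This proves (\ref{eq:max}) and the criterion for extending left.

At $s=0$ the largest maximizer is $R\cup G\cup C$, so the pair extends left. The rates at which it extends left form an initial segment of $[0,\bar s]$, by monotonicity. This segment is closed, because it is the set where the continuous functions $V_s(R^+,C)$ and $V_s(R,C)$ agree. So it equals $[0,\theta]$.

If $\theta=\bar s$, it is an integer. Otherwise let $X=X_\theta(R,C)$, and let $Y$ be the value of $X_s(R,C)$ just above $\theta$. Both are maximizers at $\theta$, and $X\not\subseteq Y$. If $|X|=|Y|$, then $w(X)=w(Y)$, and $X$ remains a maximizer just above $\theta$. This contradicts the maximality of $Y$. Hence $\theta=(w(X)-w(Y))/(|X|-|Y|)$, with denominator at most $T$.

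Finally, take lengths within $R$ and within $C$ in (\ref{eq:setout}) and (\ref{eq:setin}). Integrating the first against $dF$ over $(0,s]$ gives (\ref{eq:out}). Integrating the second over $(\theta,s]$ gives (\ref{eq:in}).\eop

\emph{Lemma~\ref{lem:local}.} (a) If the window is not contained in $R\cup G\cup C$, it lies in no admissible set of the pair. Otherwise both its endpoints lie in $G$, and it lies in every admissible set. In either case the objective changes by a constant. The window lies in no subset of $R$ or of $C$.

(b) For $Z\subseteq R$, the difference $g_s(Z\cup G)-g_s(G)$ equals $-s|Z|$ plus the total size of the packets that arrive in $R$, have their deadline to the left of $y$, and satisfy $W_i\cap R\subseteq Z$. The sets of packets meeting the first two conditions are nested as $y$ varies, so the class determines this set. It therefore determines $X_s(R,\emptyset_y)\cap R$ for all $s$. It also determines the corresponding sets for the halves of $R$. Hence it determines $\theta$ and $\kappa$.

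(c) In an unlinked pair, no window inside $R\cup G\cup C$ meets both sides. For $Z\subseteq R$ and $Z'\subseteq C$ we thus have
\[
g_s(Z\cup G\cup Z')=g_s(Z\cup G)+g_s(G\cup Z')-g_s(G).
\]
So $Z$ and $Z'$ are optimized independently, which gives (\ref{eq:unlinked}).\eop

\section{Proof of Lemmas \ref{lem:path} and \ref{lem:mu}}\label{app:path}
\emph{Lemma~\ref{lem:path}.} (a) The union of $X_s(R_i,R_j)$ and $X_s(R_{i'},R_{j'})$ is admissible for $(R_i,R_{j'})$. Their intersection is admissible for $(R_{i'},R_j)$. Apply supermodularity, and subtract $\Phi_s(R_j)+\Phi_s(R_{j'})$ from both sides.

(b) Write $X=X_s(I)$. For a path $0=i_0<i_1<\dots<i_{p+1}=q+1$, put $Y_u=X_s(R_{i_u},R_{i_{u+1}})$ and $Y=\bigcup_uY_u$. The set $(Y_0\cup\dots\cup Y_{u-1})\cap Y_u$ lies in $R_{i_u}$, so its value is at most $\Phi_s(R_{i_u})$. Repeated use of supermodularity bounds the length of the path:
\begin{equation}\label{eq:pathbound}
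\sum_{u=0}^pg_s(Y_u)-\sum_{u=1}^p\Phi_s(R_{i_u})\ \le\ g_s(Y)\ \le\ \Phi_s(I).
\end{equation}
If the length equals $\Phi_s(I)$, then $Y$ is a maximizer, so $Y\subseteq X$. Every block off the path lies in $Y$, and is then not open by Lemma~\ref{lem:level}. It remains to show that $\pi_s$ has length $\Phi_s(I)$.

Let the path be $\pi_s$. The gap $G_u$ of each of its pairs lies in $X$, so $X=X_s[G_u,I]$. Lemma~\ref{lem:lattice}(a) gives $Y_u\subseteq X$ and $X_s(R_{i_u})\subseteq X$. For $1\le u\le p$, choose a slot $z_u$ of $R_{i_u}$ outside $X$. All the sets just named avoid these slots. Let $Z_u$ and $Z'_u$ be the parts of $X_s(R_{i_u})$ to the left and to the right of $z_u$. Let $H_u$ be the set of slots of $I$ strictly between $z_u$ and $z_{u+1}$, where $H_0$ and $H_p$ run to the ends of $I$.

By Lemma~\ref{lem:lattice}(b), both $Y_u\cap H_u$ and $X\cap H_u$ equal $X_s[G_u,H_u]$, and
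\[
Y_u=Z_u\cup(X\cap H_u)\cup Z'_{u+1},\qquad\text{where }Z_0=Z'_{p+1}=\emptyset .
\]
The function $g_s$ is additive over these parts. Summing over $u$ gives
\begin{equation}\label{eq:stitch}
\sum_{u=0}^p\one_{Y_u}=\one_X+\sum_{u=1}^p\one_{X_s(R_{i_u})},
\end{equation}
and the same identity for the values of $g_s$. So $\pi_s$ attains equality in (\ref{eq:pathbound}).

(c) By Lemma~\ref{lem:level}, the left side of (\ref{eq:block}) equals $\int_0^{\bar s}|X_s(I)\cap R_j|\,dF(s)$. For $s\le\mu_j$ the integrand is $|R_j|$. For $s>\mu_j$, block $j$ lies on $\pi_s$, between some $i$ and $l$. By (\ref{eq:stitch}), the integrand is then
\[
|X_s(R_i,R_j)\cap R_j|+|X_s(R_j,R_l)\cap R_j|-|X_s(R_j)| .
\]
Integration gives (\ref{eq:block}).\eop

\emph{Lemma~\ref{lem:mu}.} We use recursive calls $(i,j,K,[\sigma,\tau))$ with the following invariant.
\begin{itemize}
\item Each of $i,j$ is an end block or has $\mu<\sigma$.
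\item Every block between $i$ and $j$ has $\mu\ge\sigma$, and $K$ lists those with $\mu<\tau$.
\end{itemize}
The first call has $i=0$, $j=q+1$, all proper blocks in $K$, and the range $[0,\bar s)$. Calls with empty $K$ are omitted.

Let $s=(\sigma+\tau)/2$. The path $\pi_s$ passes through $i$ and $j$, and between them only through members of $K$. This portion can be exchanged for any other path from $i$ to $j$. By Lemma~\ref{lem:path}(b), it is therefore a longest path on $K\cup\{i,j\}$, and the only one with the fewest vertices. We compute it as described below. Its inner vertices have $\mu<s$, and they go to one call with ends $i,j$ and range $[\sigma,s)$. For each of its edges $(i',j')$, the members of $K$ between $i'$ and $j'$ go to a call with ends $i',j'$ and range $[s,\tau)$. The invariant is preserved.

After $O(L)$ levels the ranges are shorter than $1/T^2$. Each then contains exactly one fraction with denominator at most $T$, which is the value of $\mu$ on its list. This fraction is found in $O(L)$ time by continued fractions.

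To compute the path, let $d$ be the denominator of $s$, and subtract $1/(d(q+2))$ from every edge length. The original lengths are multiples of $1/d$, so this only breaks ties in favour of fewer vertices. It preserves the inequality in Lemma~\ref{lem:path}(a). Now compute the distances from $i$ by halving: solve the first half of the vertices, relax all edges from the first half to the second, and solve the second half. The relaxation asks for the column maxima of a matrix with entries $\mathrm{dist}(u)+c_s(u,v)$, up to the subtracted constant. This matrix is Monge by Lemma~\ref{lem:path}(a), and the column maxima of an $a\times b$ Monge matrix can be found with $O(a+b)$ evaluations and time \cite{SMAWK}.

A call thus costs $O(|K|L)$ evaluations, since $q\le2T$. The lists at one level are disjoint, so the total is $O(qL^2)$.\eop

\section{Proof of Lemma \ref{lem:index}}\label{app:index}
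\emph{Intervals without endpoints.} If a dyadic $R$ contains no endpoint, then $\Phi_s(R)=\Lambda_s(R)=0$. For $s>0$, the set $X_s(R,\emptyset_y)\cap R$ consists of the point slots of $R$. Hence $\theta=\bar s$ if $|R\setminus R^+|=0$, and otherwise $\theta=0$ and $\kappa=0$. Nothing needs to be stored for $R$.

\emph{Tables.} Let a dyadic $R$ contain $n_R\ge1$ endpoints, counted with multiplicity. Partition $R$ into the point slots that hold an endpoint and the maximal intervals of other slots. This gives $O(n_R)$ blocks, and every window inside $R$ is a union of blocks.

Removing a partly included block from a subset of $R$ leaves $w$ unchanged and does not increase the length. For $s>0$ it strictly increases $g_s$ if a unit slot is removed. This has two consequences. First, by Lemma~\ref{lem:level}, $r_R$ equals $\mu_j$ on all unit slots of block $j$. Second, in computing $c_s(i,j)$ each side may be taken entirely or not at all, so $O(1)$ range sums suffice.

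Lemma~\ref{lem:mu} therefore finds $r_R$ in $O(n_RL^4)$ time. Sort the proper blocks by rate, and store the prefix sums of $|R_j|$, $|R_j|\mu_j$ and $|R_j|F(\mu_j)$. By Lemma~\ref{lem:level}, one binary search then gives $\Phi_s(R)$ and $\Lambda_s(R)$ in $O(L)$ time. Since $\sum_Rn_R=O(NL)$, all tables take $O(NL^5)$ time.

\emph{Number of records.} The pairs $(R,\emptyset_y)$ have at most $n_R+1$ classes. They are represented by the right boundary of $R$ and by the right boundaries of the later deadline slots of packets arriving in $R$. With their mirror images, these give $O(NL)$ records. Each endpoint lies in $O(L)$ dyadic intervals, so each packet links $O(L^2)$ dyadic pairs. These give $O(NL^2)$ records. We keep the class representatives and the linked pairs in search trees. Finding a record, or finding that a pair is unlinked, takes $O(L)$ time.

\emph{Evaluation.} If both sides are empty, then $V_s=g_s(G)$ and $\Lambda_s=(0,0)$. If both are nonempty and the pair is unlinked, apply (\ref{eq:unlinked}). In all other cases a record is available, and we apply (\ref{eq:out}) or (\ref{eq:in}), or their mirror images if the left side is empty. Each such step halves or empties a side. Rule (\ref{eq:unlinked}) is used at most once, because both resulting pairs have an empty side. An evaluation therefore has $O(L)$ steps of cost $O(L)$ and at most three range sums, for a total of $O(L^2)$.

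\emph{Computing the records.} Process the pairs by increasing number of slots in $R\cup C$. The pairs $(R^+,C)$ and $(R^-,C)$ can then already be evaluated. By Lemma~\ref{lem:split}, this decides whether $s\le\theta$ in $O(L^2)$ time. Test $s=\bar s$ first. If the test fails, bisect down to a range shorter than $1/T^2$ and recover $\theta$ by continued fractions. Two evaluations at $\theta$ give $\kappa$. Each record costs $O(L^3)$, and all records cost $O(NL^5)$.\eop

\section{Proof of Lemma \ref{lem:fixed}}\label{app:fixed}
The rate $s$ is fixed, and we drop it from the notation.

\emph{Stored data.} For a dyadic $R=\langle x_1,x_2\rangle$, let $\beta(R)$ be the least $y\ge x_2$ such that $(R,\emptyset_y)$ extends left, or $+\infty$ if there is none. For a dyadic $C=\langle y_1,y_2\rangle$, let $\alpha(C)$ be the greatest $x\le y_1$ such that $(\emptyset_x,C)$ extends right, or $-\infty$ if there is none. By Lemma~\ref{lem:lattice}(a), the pair $(R,\emptyset_y)$ extends left exactly for $y\ge\beta(R)$, and
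\[
X(R,\emptyset_{y_1})\subseteq X(R,C)\subseteq X(R,\emptyset_{y_2}).
\]
So $(R,C)$ extends left if $\beta(R)\le y_1$, and it does not if $\beta(R)>y_2$. Likewise it extends right if $\alpha(C)\ge x_2$, and it does not if $\alpha(C)<x_1$. Call a pair of dyadic intervals \emph{locked} if neither question is settled in this way, that is, if
\[
y_1<\beta(R)\le y_2\qquad\text{and}\qquad x_1\le\alpha(C)<x_2 .
\]
In a locked pair, $C$ contains the slot just left of $\beta(R)$, and $R$ contains the slot just right of $\alpha(C)$. Each dyadic interval therefore belongs to only $O(L)$ locked pairs, and these are found by walking along two paths of the tree.

We store the range-sum structure, and the values $\Phi,\alpha,\beta$ of each dyadic interval that contains an endpoint. For each locked pair $(R,C)$ we also store one bit that tells whether it extends left. The bit is kept at $R$, indexed by the height of $C$. For an interval without endpoints, the first paragraph of Appendix~\ref{app:index} gives these values directly. Its $\beta$ is its right boundary or $+\infty$, and its $\alpha$ is its left boundary or $-\infty$, so it belongs to no locked pair.

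\emph{Evaluation.} Consider a pair whose sides are dyadic or empty, but not both empty. If one side is empty, then $\alpha$ or $\beta$ tells whether the pair extends on the other side. If both are nonempty, then $\alpha$, $\beta$ or the stored bit answers this question for at least one side. Lemma~\ref{lem:split} then expresses $V(R,C)$ through one pair with a smaller side. After $O(L)$ steps both sides are empty, and one range sum finishes the evaluation. The cost is $O(L^2)$.

\emph{A change.} First update the range-sum structure. Call a dyadic interval \emph{dirty} if it contains an endpoint of the changed packet, and \emph{clean} otherwise. There are $O(L)$ dirty intervals. By Lemma~\ref{lem:local}(a), the values $\Phi,\alpha,\beta$ of clean intervals stay valid. A pair of clean intervals keeps its locked or unlocked status, and its bit stays valid. For the heights $h=0,1,\dots$ in turn, do the following.
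\begin{enumerate}
\item For each dirty $R$ of height $h$, compute $\Phi(R)$. It is $0$ for a single slot. Otherwise it is the value $V$ of the pair formed by the two halves of $R$.
\item For each such $R$, compute $\beta(R)$ and $\alpha(R)$ by binary search. Each test uses (\ref{eq:max}) or its mirror image.
\item List the locked pairs that have a dirty side and whose higher side has height $h$. Compute their bits by (\ref{eq:max}), in increasing order of the number of slots in their sides.
\end{enumerate}
In Step 1, the evaluations involve only intervals of height below $h$. The tests in Step 2 need in addition only $\Phi(R)$. In Step 3, the evaluations involve only intervals of height at most $h$ and pairs with fewer slots. Thus every value or bit that is read is unaffected or has already been repaired. Bits of pairs that are no longer locked are never read.

Steps 1 and 2 make $O(L^2)$ evaluations in total. So does Step 3, because only $O(L^2)$ locked pairs have a dirty side. Listing them takes $O(L^3)$ time per height. The total is $O(L^4)$, and $\Phi(\Omega)$ is the value at the root.\eop

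\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Let $M$ be a Boolean $n\times n$ matrix. Divide $[0,T_0]$, where $T_0=n(2n+1)$, into $n$ segments of length $2n+1$, one for each column $i$. Let $T$ be the least power of two above $T_0$. With time measured from its start, segment $i$ holds the packets
\[
(b_{li},\ l-1,\ n+l)\quad\text{for }l=1,\dots,n,\qquad\text{where }b_{li}=2l-M_{li},
\]
and a last packet $(2n(n+1),\,n,\,2n+1)$. Arrival instants and deadlines increase strictly along the whole sequence, so it is FIFO.

A segment in this state is \emph{on}. Send its $l$-th packet in $(l-1,l)$ at rate $b_{li}$, and its last packet at rate $2n$. This is balanced, because $b_{1i}<\dots<b_{ni}\le2n$. To turn the segment \emph{off}, increase the size of its first packet by $\sum_l(2n-b_{li})$. That packet can then fill all of $[0,n]$ up to rate $2n$, so the constant rate $2n$ is balanced on the segment. Switching a segment takes one deletion and one insertion.

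Given a vector $v$, turn on exactly the segments with $v_i=1$. Let $r_0$ be the resulting rate function, and put $Q(\lambda)=\int_0^{T_0}\max\{\lambda-r_0,0\}\,dt$. For $l=1,\dots,n$,
\begin{equation}\label{eq:Q}
Q(2l)=\sum_{i:\,v_i=1}\ \sum_{l'\le l}(2l-2l'+M_{l'i})=l(l-1)\sum_iv_i+\sum_{l'\le l}\sum_iM_{l'i}v_i .
\end{equation}
These values are integers in $[0,n^3]$, and they determine $Mv$.

Now insert one more packet $(B,0,T_0)$ with $B>0$. The function $Q$ is continuous, and strictly increasing where it is positive. Let $\lambda(B)$ be the solution of $Q(\lambda)=B$. Raise the rate on $[0,T_0]$ to $\max\{r_0,\lambda(B)\}$, and give the added capacity to the new packet. The old packets are still sent where the rate is smallest over their windows. The new packet is sent only at rate $\lambda(B)$, the smallest rate in its window. The schedule is thus balanced, and it is optimal by Lemma~\ref{lem:level}.

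For query (i), the rate of the new packet exceeds $2l$ if and only if $B>Q(2l)$. A binary search over $B\in\{1,\dots,n^3+1\}$ finds $Q(2l)$ with $O(\log n)$ insertions, queries and deletions.

For query (ii), let $E(B)$ be the minimum energy, with $E(0)$ the energy without the new packet. Then
\[
E(B)-E(B-1)=\int_{B-1}^B2\lambda(b)\,db .
\]
If $B\le Q(2l)$, this is at most $4l$. The slope of $Q$ is at most $T$, so $\lambda(b)\ge2l+(b-Q(2l))/T$ for $b>Q(2l)$. If $B\ge Q(2l)+1$, the difference is therefore at least $4l+1/T$. Two queries with error $1/(5T)$ distinguish these cases, and the same binary search applies.

At most $N=n(n+1)+1$ packets are present, and all attributes are $O(n^3)=O(N^{3/2})$. Removing the long packet always leaves a FIFO sequence. The initial insertions and the $n$ vectors take $O(n^2\log n)$ operations in total. Each has amortized cost $O(n^{1-2\epsilon})$, which gives the claimed bound.\eop

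\end{document}
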